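# A Gauge-Based Convergence Analysis for Distributed Bundle Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the consensus algorithm of Eriksson, Bastian, Chin and Isaksson for distributed bundle adjustment. Its convergence theorem assumes that local minimizers exist and are unique, that depths stay away from zero, and that the penalty exceeds an unspecified threshold. We show that none of these assumptions is needed for a first-order guarantee. As long as the subproblems are solved to stationarity, the 3D points stay bounded and the consensus error and gradient are square summable, on every instance and for every bounded sequence of positive penalties.

We then consider calibrated cameras, visibility patterns chained together by six-point overlaps, and almost all measurements. Here we prove that every stationary point is either a strict saddle or a local minimizer that is nondegenerate up to gauge. Suppose also that the subproblems are solved exactly, the penalty is constant, and an arbitrarily small random perturbation is added. Then, almost surely, any limit point with positive depths at which the penalty exceeds an explicit threshold is such a minimizer, and the whole sequence converges to it.

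## 1. Introduction

Reconstructions from large image collections can outgrow a single machine. Their final refinement, bundle adjustment [16], must then be divided between nodes that each hold part of the data. This paper asks what such a computation can be guaranteed to return.

Eriksson et al. [4] partition the cameras, give each node its own copy of the points it sees, and reconcile the copies by Douglas-Rachford splitting. Their Theorem 4.1 asserts convergence to a local minimizer. It requires that local minimizers exist and are unique, that the depths of the iterates are bounded below, and that the penalty is large enough. Uniqueness cannot hold literally, since any reconstruction can be rotated, translated and rescaled at no cost.

Later work gave first-order guarantees for related methods. Zhang et al. [17] analyse a camera-consensus variant through Lipschitz bounds on the gradient, which require the points to keep away from the cameras. Fan et al. [7] prove convergence to first-order critical points for a majorization method applied to a modified reprojection error.

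The general theory of nonconvex Douglas-Rachford splitting [12, 15] needs a Lipschitz gradient and a large penalty, and obtains bounded iterates from bounded level sets. Bundle adjustment has neither a Lipschitz gradient nor bounded level sets. Atenas and Solodov [2] dispense with smoothness, but assume Lipschitz, Clarke regular functions, bounded iterates and vanishing steps. For variants of ADMM, convergence to a strict saddle has probability zero under random initialization [9, 13]. This does not by itself give convergence, nor show that a limit is a local minimizer.

We analyse the iteration of [4] through the symmetries of the problem, and obtain three results.

1. If the subproblems are solved to stationarity, the first-order guarantee holds for every bounded sequence of positive penalties. It has an explicit rate and needs no assumption on minimizers and no depth bound (Theorem 4.1).
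2. For calibrated cameras, a combinatorial visibility condition and almost all measurements, every second-order stationary point is a local minimizer that is isolated up to gauge (Theorem 2.1). Local uniqueness thus becomes a conclusion.
3. In the same setting, with exact subproblem solutions and penalties of bounded variation, one limit point with positive depths that is not a strict saddle forces the whole run to converge up to rotation. Above an explicit penalty threshold the rotation can be dropped, and a small random perturbation excludes saddles almost surely (Theorem 4.2).

Several ingredients come from earlier work. Arora et al. [1] used the orthogonality of gradient and iterate to show that gradient descent on scale-invariant functions tolerates any learning rate. Our telescoping argument is the Fejér argument for splitting methods under a Minty condition [5], with the collapsed scene in place of a solution. Critical points of least-squares problems with generic data are studied in [10], and the critical surfaces and curves behind our dimension counts are classical [14, 6]. We find an unstable eigenvalue by a sign-change argument as in [9, 13], and bound the time spent near a saddle by coupling two runs as in [11].

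Section 2 describes the problem and its stationary points, and Section 3 recalls the splitting scheme. Section 4 contains the algorithm, the convergence theorems and their limitations. All proofs are in the supplementary material after the references.

## 2. Multi-View Geometry and Bundle Adjustment

A camera $P_i=[R_i\,|\,b_i]\in\mathcal Q\subseteq\mathbb R^{3\times4}$ maps a point $X_j\in\mathbb R^3$ to $P_iX_j:=R_iX_j+b_i$, whose third coordinate is the *depth*. We take $\mathcal Q$ to be a smooth manifold that is preserved when the last column is multiplied by a positive number. This covers projective cameras, and *calibrated* cameras, for which $R_i\in SO(3)$ and $b_i\in\mathbb R^3$.

Let $E$ be the set of pairs $(i,j)$ such that camera $i$ sees point $j$, and let $U=(u_{ij})_{(i,j)\in E}$ be the measurements. With $\pi(Y)=(Y_1/Y_3,Y_2/Y_3)$, the cost is

$$F(P,X)=\sum_{(i,j)\in E}\|\pi(P_iX_j)-u_{ij}\|^2=\|\Pi(P,X)-U\|^2. \tag{1}$$

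Its domain is the set of *admissible* configurations, those in which all observed depths are positive.

For calibrated cameras, $\Pi$ is invariant under the seven-dimensional group of similarities of the scene. We call the tangent vectors to its orbits *gauge directions*. A stationary point of $F$ is a *strict saddle* if its Hessian has a negative eigenvalue. It is a *nondegenerate minimizer* if its Hessian is positive semidefinite and its kernel consists of the gauge directions only. Such a point is a strict local minimizer up to gauge.

Some connectivity is needed for minimizers to be isolated. We use the following condition on $E$.

**(V)** Every point is seen by at least two cameras. The cameras can be numbered so that each camera $i\ge2$ shares six points with one earlier camera and, if $i\ge3$, one of these six is seen by two earlier cameras.

**Theorem 2.1 (Stationary points).** *Let the cameras be calibrated and assume (V). For all $U$ outside a set of measure zero, every stationary point of $F$ is a strict saddle or a nondegenerate minimizer.*

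No general position is assumed of the cameras or points. Only the measurements are generic.

## 3. Proximal Splitting

Consider minimizing a smooth function $f(P,x)$ subject to $x\in L$, where $L$ is a linear subspace. Let $A$ be the orthogonal projection onto $L$, and let $A^\perp=I-A$. Given penalties $\rho_t=1/\gamma_t>0$, the partial Douglas-Rachford scheme of [4] is

$$(P^t,x_t)\in\arg\min_{P,x}\ f(P,x)+\frac{\rho_t}{2}\|x-z_t\|^2, \tag{2}$$

$$z_{t+1}=z_t+\Delta_t,\qquad \Delta_t=A(2x_t-z_t)-x_t. \tag{3}$$

Write $v_t=\nabla_xf(P^t,x_t)$. At any stationary point of (2),

$$\nabla_Pf(P^t,x_t)=0,\qquad z_t=x_t+\gamma_tv_t, \tag{4}$$

and therefore

$$\Delta_t=-A^\perp x_t-\gamma_tAv_t,\qquad z_t+\Delta_t=Ax_t+\gamma_tA^\perp v_t. \tag{5}$$

Thus $\Delta_t$ records both the constraint violation $A^\perp x_t$ and the gradient $Av_t$ along the constraint.

## 4. Distributed Bundle Adjustment

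Partition the cameras into blocks $c_1,\dots,c_l$. Block $k$ stores a copy $x_j^k$ of every point it sees, and $x$ denotes the vector of all copies. Set

$$f(P,x)=\sum_k\ \sum_{(i,j)\in E,\ i\in c_k}\|\pi(P_ix_j^k)-u_{ij}\|^2,$$

again on the set where all depths are positive. Let $L$ be the subspace on which all copies of each point agree. Then $A$ averages the copies, $f$ restricted to $L$ is $F$, and (2) separates over the blocks.

> **Algorithm 1.** Initialize all copies in $z_0$ with the initial points. For $t=0,1,\dots$
>
> 1. Solve (2), in parallel over the blocks.
> 2. Compute $\Delta_t$ from (3).
> 3. Set $z_{t+1}=z_t+\Delta_t+\sigma_t\zeta_t$.

The *plain* version has $\sigma_t=0$ and is the algorithm of [4]. In the *perturbed* version the $\zeta_t$ are independent and uniform in the unit ball, and

$$\sigma_t=\frac{\eta}{r_0}\|\Delta_t\|^2+\epsilon_t,\qquad r_0=\|z_0\|+\sum_t\epsilon_t. \tag{6}$$

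Here $\eta\in(0,1/4]$ and the summable sequence $\epsilon_t>0$ are fixed in advance and may be arbitrarily small. Ties in (2) may be broken by any measurable rule that depends only on the past.

A *run* is an infinite sequence of iterates, so we presuppose, as does [4], that step 1 returns a solution. An *admissible limit point* is a limit point of $(P^t,x_t)$ in the domain of $f$.

### 4.1. Convergence Analysis

The first theorem applies to every camera model above and to any measurements, visibility pattern, partition and initialization.

**Theorem 4.1 (Every penalty).** *Consider a plain run with any penalties $\rho_t>0$, in which $(P^t,x_t)$ is any stationary point of (2). Then*

$$\|z_{t+1}\|^2=\|z_t\|^2-\|\Delta_t\|^2 .$$

*Moreover $\|x_t\|\le\|z_0\|$ for all $t$, and*

$$\sum_{t=0}^\infty\Big(\|A^\perp x_t\|^2+\rho_t^{-2}\|Av_t\|^2\Big)\le\|z_0\|^2. \tag{7}$$

*If the penalties are bounded above, every admissible limit point is a stationary point of $F$.*

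In particular, for constant $\rho$, some iterate among the first $T$ has consensus error at most $\|z_0\|/\sqrt T$ and gradient $\|Av_t\|\le\rho\|z_0\|/\sqrt T$. No Lipschitz constant or depth bound enters these estimates.

For the second theorem, put

$$\rho_{\min}(d)=\frac{4\kappa(1+2B)^2}{d^2},\qquad \kappa=\max_k|c_k|,\qquad B^2=\max_i\sum_{j:(i,j)\in E}\|u_{ij}\|^2. \tag{8}$$

**Theorem 4.2 (Convergence).** *Let the cameras be calibrated, assume (V), and let $U$ lie outside a set of measure zero that depends only on $E$. Fix penalties with $\sum_t|\rho_{t+1}-\rho_t|<\infty$ and limit $\rho>0$. Consider a plain or perturbed run, from any initialization, in which (2) is solved to global optimality. For an admissible limit point, let $d$ denote its smallest depth.*

*(a) If an admissible limit point is not a strict saddle, then it is a nondegenerate minimizer, and the whole run converges to it up to rotations of the scene about its centroid. In particular, all reprojections converge.*

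*(b) If in addition $\rho>\rho_{\min}(d)$, then $(P^t,x_t)$ itself converges to this minimizer.*

*(c) In the perturbed version, almost surely, no admissible limit point with $\rho>\rho_{\min}(d)$ is a strict saddle. The same holds, for any $\rho>0$, for admissible limit points at which the Hessian of the limiting subproblem (2) is nonsingular.*

The theorem uses the depths at a single limit point, and needs no bound on them along the run. Under the depth hypothesis of [4] it takes the following form.

**Corollary 4.3.** *In the setting of Theorem 4.2, use the perturbed version with $\rho>\rho_{\min}(d_{\min})$, where $d_{\min}>0$. Almost surely, a run whose depths stay at least $d_{\min}$ either converges to a nondegenerate minimizer or satisfies $\max_i\|b_i^t\|\to\infty$.*

### 4.2. Implementation Details and Limitations

Theorem 4.2 covers constant penalties, and increasing penalties with a cap. It does not cover the uncapped geometric schedule used in [4], and there is a reason to avoid that schedule. In a plain run, (5) gives $Az_{t+1}=Az_t-\gamma_tAv_t$. If the gradients are bounded by $G$, the averaged points travel at most $G\sum_t1/\rho_t$, however far away the nearest stationary point is.

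The perturbation costs one additional scalar sum per iteration. It is needed only for part (c).

We do not prove that an admissible limit point always exists. Depths may tend to zero, and Theorem 4.1 allows the scene to shrink. Nor do we exclude the second alternative of Corollary 4.3. That alternative is easy to detect: the points are bounded, so a very distant camera with bounded error projects all of them to nearly the same location.

Theorem 4.1 permits local subproblem solvers. Theorem 4.2 uses the exact proximity operator, as the algorithm in [4] is stated, and is proved only for calibrated cameras.

## 5. Conclusion

Scale invariance gives consensus bundle adjustment an exact energy identity, which controls the points and the residuals at every penalty. For calibrated cameras, generic measurements and visibility satisfying (V), it also yields convergence of the whole run to a local minimizer, under the conditions of Theorem 4.2 and without assuming that minimizers exist or are unique. It remains open whether random initialization can replace the perturbation, and whether Theorem 4.2 extends to projective cameras.

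## Supplementary Material

We use the following facts about semialgebraic sets and maps [3]. A set of positive measure has interior. A family of nonempty sets has a semialgebraic selection. A map on an open set is $C^1$ on a dense open subset. Maps do not increase dimension, and the dimension of a family is at most that of its base plus that of its largest fibre. The letter $C$ denotes constants that may change from line to line.

### A. Proof of Theorem 4.1

Multiplying $x$ and all the $b_i$ by $s>0$ does not change $f$. Differentiate at $s=1$. The camera terms vanish by (4), so

$$\langle v_t,x_t\rangle=0,\qquad \|z_t\|^2=\|x_t\|^2+\gamma_t^2\|v_t\|^2. \tag{9}$$

Both sums in (5) are orthogonal. Hence

$$\|z_t+\Delta_t\|^2+\|\Delta_t\|^2=\|x_t\|^2+\gamma_t^2\|v_t\|^2=\|z_t\|^2. \tag{10}$$

This is the claimed identity. It gives $\|x_t\|\le\|z_t\|\le\|z_0\|$, and summing it gives (7).

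If the penalties are bounded, then $A^\perp x_t\to0$ and $Av_t\to0$. At an admissible limit point, continuity gives $x\in L$, $\nabla_Pf=0$ and $A\nabla_xf=0$. These are the stationarity conditions for $F$. ∎

Equations (9) and (10) also hold for perturbed runs. If $\|z_t\|\le r_0$, then (10) gives $\|z_t+\Delta_t\|\le\|z_t\|-\|\Delta_t\|^2/(2r_0)$, so by (6)

$$\|z_{t+1}\|\le\|z_t\|-\frac{\|\Delta_t\|^2}{4r_0}+\epsilon_t .$$

By induction $\|z_t\|\le\|z_0\|+\sum_{s<t}\epsilon_s\le r_0$. In both versions, therefore,

$$x_t\text{ is bounded},\qquad \|z_t\|\text{ converges},\qquad \sum_t\|\Delta_t\|^2\le C,\qquad \sum_t\sigma_t\le C, \tag{11}$$

with a deterministic constant $C$. Finally, (5) gives $x_t=Az_t+(A-A^\perp)\Delta_t$, whence

$$\|x_{t+1}-x_t\|\le\|\Delta_t\|+\|\Delta_{t+1}\|+\sigma_t\longrightarrow0. \tag{12}$$

### B. Proof of Theorem 2.1

The set of $U$ for which the conclusion fails is semialgebraic. Suppose it has positive measure. Then, on some open set $\mathcal U$, there is a $C^1$ semialgebraic map $U\mapsto y(U)$ selecting a stationary point that has positive semidefinite Hessian and is not a nondegenerate minimizer. By shrinking $\mathcal U$, we may assume that each of the finitely many semialgebraic conditions considered below holds everywhere or nowhere on $\mathcal U$.

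Work in local coordinates, and let $J=D\Pi(y(U))$. Differentiating $J^T(\Pi-U)=0$ with respect to $U$ gives

$$\nabla^2F\;Dy=2J^T. \tag{13}$$

Since $\nabla^2F\succeq0$, the matrices $Dy^T\,\nabla^2F\,Dy=2(J\,Dy)^T$ and $\nabla^2F\,Dy=2J^T$ have the same rank. So $J\,Dy$ and $J$ have the same image, which means:

$(\ast)$ *For every tangent vector $w$ at $y(U)$ there is a $\delta U$ with $J\,Dy\,\delta U=Jw$.*

In particular, a smooth function of the reprojections that is constant on $\mathcal U$ has zero derivative along every $w$.

Call a collection of cameras, points and observations *rigid* if every infinitesimal motion of it that preserves its reprojections is a gauge direction. We show that the whole configuration is rigid.

**Step 1: two cameras with six common points are rigid.**

The six reprojections in the first camera are distinct. Indeed, if two coincided on $\mathcal U$, moving one of the two points would contradict $(\ast)$.

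The camera centres are also distinct. Otherwise the angle between the rays to points 1 and 2, which is a function of the reprojections, would be the same in both cameras on $\mathcal U$. Moving the second camera along its ray to point 1 changes its angle at a nonzero rate, contradicting $(\ast)$.

Hence at most one of the points lies on the baseline, the line through the two centres. Let $X_1,\dots,X_N$, with $N\in\{5,6\}$, be those off it. Fix the gauge so that the cameras are $[I\,|\,0]$ and $[R\,|\,b]$ with $\|b\|=1$. The relative pose $\theta=(R,b)$ has 5 parameters, and the configuration has 23.

Consider a variation $\delta\theta=(\Omega,\delta b)$, where $\delta R=[\Omega]_\times R$ and $\delta b\perp b$. A point $X$ keeps both of its images exactly when $\delta X=\alpha X$ and

$$\Omega\times RX+\delta b+\alpha RX=\beta(RX+b)$$

for some scalars $\alpha,\beta$. Off the baseline, this is solvable if and only if

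$$\ell_X(\delta\theta):=\langle RX\times b,\ \Omega\times RX+\delta b\rangle=0,$$

and the solution is then unique. Let $r\le 5$ be the rank of the linear forms $\ell_{X_1},\dots,\ell_{X_N}$. The kernel of the two-view Jacobian has dimension at most $(5-r)+(6-N)$. Its rank is therefore at least $12+r+N$.

A point on the baseline projects to the epipoles, so all twelve reprojections are functions of $(\theta,X_1,\dots,X_N)$. Let $\Sigma$ be the set of values this tuple takes on $\mathcal U$. By $(\ast)$,

$$\dim\Sigma\ge12+r+N. \tag{14}$$

With $Y=RX$ we have

$$\ell_X(\delta\theta)=\langle Y,\Omega\rangle\langle Y,b\rangle-\|Y\|^2\langle b,\Omega\rangle+\langle Y,b\times\delta b\rangle .$$

For $\delta\theta\ne0$ this is a nonzero polynomial in $Y$. Indeed, if it vanishes, its linear part gives $\delta b=0$. Taking $Y\perp b$ gives $\langle b,\Omega\rangle=0$, and the first term then gives $\Omega=0$.

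Suppose $r\le4$. Fix $\theta$ and $r$ points whose forms span the others. These forms share a nonzero null vector, so each remaining point lies on an algebraic surface. Thus $\dim\Sigma\le5+3r+2(N-r)$, and (14) forces $N\ge7$, which is false.

So $r=5$. Now (14) and $\dim\Sigma\le5+3N$ force $N=6$, and the kernel is zero.

**Step 2: a point seen by two cameras of a rigid collection can be added to it.**

The two centres are distinct. Otherwise, apply $(\ast)$ to a motion $w$ that translates only one of them. On the rigid collection, $Dy\,\delta U-w$ is a gauge direction. Both $Dy\,\delta U$ and gauge directions preserve the coincidence of the centres, but $w$ does not.

The new point is off the baseline. Otherwise its first image equals the epipole throughout $\mathcal U$. Apply $(\ast)$ to a motion $w$ of the new point alone that changes this image. Then $Dy\,\delta U$ is a gauge direction on the rigid collection, so it does not change the epipole, a contradiction.

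The two rays are therefore not parallel. With the cameras fixed, the two images determine the motion of the point, so the enlarged collection is rigid.

**Step 3: induction.**

Start with cameras 1 and 2 and their six points. After each new camera, use Step 2 to add all remaining points that are seen by two of the cameras included so far.

For camera $i\ge3$, condition (V) and Step 1 give a rigid pair that shares a camera and a point with the current collection. An infinitesimal similarity that fixes a camera and a point other than its centre is zero. Hence the union is rigid, and eventually so is the whole configuration.

Thus $\ker J$ has dimension 7, and by (13) the kernel of $\nabla^2F$ has dimension at most 7. It contains the gauge directions, because the orbit of a stationary point consists of stationary points. So $y(U)$ is a nondegenerate minimizer, contrary to its choice. ∎

### C. Eliminating the Cameras

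Problem (2) has no proximal term in the cameras, so they could in principle jump between different poses. We show that this cannot happen near a limit point.

For one calibrated camera seeing $N\ge6$ points, write $\phi_j(Y)=\|\pi(Y)-u_j\|^2$ and $h(P,X)=\sum_j\phi_j(PX_j)$.

**Lemma C.1.** *For almost every $u\in\mathbb R^{2N}$ the following holds. Let $(P^*,X^*)$ be admissible. Let $q$ be any smooth function with $q(X^*)=h(P^*,X^*)$ and $q(X)\le h(P,X)$ for all admissible $(P,X)$ with $X$ near $X^*$. Then:*

*(i) If $(P^k,X^k)$ is admissible, $X^k\to X^*$ and $\limsup h(P^k,X^k)\le q(X^*)$, then $P^k\to P^*$.*

*(ii) The Hessian of $h(\cdot,X^*)$ at $P^*$ is positive definite.*

*Proof.* Choose coordinates so that $P^*=[I\,|\,0]$, and put $p_j=\nabla\phi_j(X_j^*)=2D\pi(X_j^*)^T(\pi(X_j^*)-u_j)$. Since $D\pi^T$ is injective, $X_j^*$ and $p_j$ determine $u_j$. Homogeneity of $\phi_j$ gives

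$$\langle p_j,X_j^*\rangle=0,\qquad \nabla\phi_j(sX_j^*)=p_j/s,\qquad \nabla^2\phi_j(X_j^*)X_j^*=-p_j .$$

We use Sard's theorem in the following form. If $\Psi(y,u)$ is a smooth real function, with $y$ in a manifold, then for almost every $u$,

$$\Psi=0\ \text{ and }\ \partial_y\Psi=0\quad\Longrightarrow\quad\partial_u\Psi=0. \tag{15}$$

Indeed, a point violating (15) is a critical point of the projection $(y,u)\mapsto u$ on the hypersurface $\{\Psi=0,\ \partial_u\Psi\ne0\}$. We apply (15) to finitely many functions, none of which depends on $q$.

*Proof of (i).* The costs are bounded, so $\|P^kX_j^k\|$ is at most a constant times the depth of this point.

Suppose first that $P^k$ is unbounded. Along a subsequence all depths tend to infinity, and the derivative of $Y\mapsto\pi(P^kY)$ tends to zero uniformly on bounded sets. So for $X$ near $X^*$, the pair $(P^k,X)$ is eventually admissible and $h(P^k,X)-h(P^k,X^k)\to0$. This gives $q(X)\le q(X^*)$, and hence $\nabla_Xh(P^*,X^*)=\nabla q(X^*)=0$.

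All residuals at $(P^*,X^*)$ then vanish, so $h(P^k,X^k)\to0$. But the mutual distances of the reprojections tend to zero. Thus all the $u_j$ are equal, which happens only on a null set.

Now let $P'=[R\,|\,b]$ be a limit point of $P^k$. Each $P'X_j^*$ either has positive depth or is zero. Let $\mathcal K$ be the set of $j$ for which it is zero. Consider the manifold of pairs $(P,X)$ with $PX_j=0$ for $j\in\mathcal K$ and positive depths for $j\notin\mathcal K$. On it define $h_{\mathcal K}=\sum_{j\notin\mathcal K}\phi_j(PX_j)$.

Moving the points in $\mathcal K$ slightly out along their measured rays gives an admissible configuration of cost $h_{\mathcal K}$. By continuity of $q$, we get $h_{\mathcal K}\ge q$ for $X$ near $X^*$. Also $h_{\mathcal K}(P',X^*)\le q(X^*)$ by hypothesis. So $h_{\mathcal K}-q$ and $h(P^*,\cdot)-q$ both have a local minimum of value zero at $(P',X^*)$. Their difference

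$$\Psi=\sum_j\phi_j(X_j)-h_{\mathcal K}(P,X)$$

therefore vanishes and is critical there.

By (15), $p_j=0$ for $j\in\mathcal K$, and $\pi(P'X_j^*)=\pi(X_j^*)$ for $j\notin\mathcal K$. Combining this with $\partial_{X_j}\Psi=0$ for $j\notin\mathcal K$, we find for every $j$ a number $s_j\ge0$ with

$$RX_j^*+b=s_jX_j^*,\qquad s_jRp_j=p_j .$$

Suppose $P'\ne P^*$. For each $j$ there are three cases.

- If $s_j\ne1$, then $p_j=0$. Also $s_jI-R$ is invertible, so $s_j$ determines $X_j^*$.
- If $s_j=1$ and $p_j=0$, then $P'$ is a nontrivial rotation about an axis, and $X_j^*$ lies on that axis.
- If $s_j=1$ and $p_j\ne0$, then in addition $p_j$ is parallel to the axis. As $p_j\perp X_j^*$, the point $X_j^*$ is the point of the axis nearest to the origin.

In each case $(X_j^*,p_j)$ has at most one free parameter. So $u_j$ lies in a semialgebraic set of dimension at most one, determined by $P'$. This set is unchanged when $b$ is multiplied by a positive number, so it depends on at most five parameters. Thus $u$ lies in a fixed set of dimension at most $5+N<2N$. Outside this null set, $P'=P^*$.

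*Proof of (ii).* The Hessian is positive semidefinite. Suppose it has a unit null vector $\xi=(\Omega,\tau)$, representing the motion $Y\mapsto\Omega\times Y+\tau$. The full Hessian of $h-q$ is positive semidefinite too, so its mixed block annihilates $\xi$. Therefore

$$\Psi(\xi,X,u)=\sum_j\langle\nabla\phi_j(X_j),\ \Omega\times X_j+\tau\rangle$$

satisfies $\partial_X\Psi=0$ at $(\xi,X^*)$. Since $P^*$ is stationary, also $\Psi=0$ and $\partial_\xi\Psi=0$ there.

By (15), $D\pi(X_j^*)(\Omega\times X_j^*+\tau)=0$. Together with $\partial_{X_j}\Psi=0$, this gives real numbers $s_j$ with

$$\Omega\times X_j^*+\tau=s_jX_j^*,\qquad p_j\times\Omega=s_jp_j .$$

If $s_j\ne0$, then $p_j=0$ and $s_j$ determines $X_j^*$. If $s_j=0$, then $\Omega\ne0$ and $X_j^*$ lies on a line parallel to $\Omega$ determined by $\xi$. In that case either $p_j=0$, or $p_j$ is parallel to $\Omega$ and $X_j^*$ is the point of the line nearest to the origin. As $\xi$ has five parameters, $u$ again lies in a fixed set of dimension at most $5+N<2N$. ∎

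From now on we assume the hypotheses of Theorem 4.2 and put $\gamma=1/\rho$. The excluded measurements are those of Theorem 2.1 and those of Lemma C.1 for each camera. By (V), every camera sees at least six points.

Call an admissible $(P^*,x^*)$, with gradient $v^*=\nabla_xf(P^*,x^*)$, a *fixed point* if $x^*\in L$, $Av^*=0$, and it minimizes (2) for the penalty $\rho$ and $z^*=x^*+\gamma v^*$. Every admissible limit point is a fixed point. Indeed $\Delta_t\to0$, and by (4) the inequality expressing optimality in (2) passes to the limit for each fixed competitor.

**Lemma C.2.** *Let $(P^*,x^*)$ be a fixed point with smallest depth $d$. There are an open ball $\mathcal N$ about $x^*$ and a smooth map $P(\cdot)$ such that, for $x\in\mathcal N$, any minimizer of $f(\cdot,x)$ equals $P(x)$. Put $g(x)=f(P(x),x)$ and $H=\nabla^2g(x^*)$. Then*

$$-\rho I\preceq H\preceq\rho_{\min}(d)\,I. \tag{16}$$

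*Whenever $x_t\in\mathcal N$, we have $P^t=P(x_t)$ and $v_t=\nabla g(x_t)$.*

*Proof.* In the limiting problem (2), freeze everything except camera $i$ and the copies it sees. Optimality then reads $h\ge q$ for a smooth $q$, with equality at the fixed point. So Lemma C.1 applies to each camera.

If $x\to x^*$, the cost of an optimal camera for $x$ is at most that of $P_i^*$ at $x$. By (i), optimal cameras tend to $P^*$. By (ii) and the implicit function theorem, $\nabla_Pf(P,x)=0$ has a unique solution $P(x)$ near $P^*$, and it is smooth. This proves the first and last claims.

The lower bound in (16) holds because $x^*$ locally minimizes $g+\frac\rho2\|\cdot-z^*\|^2$.

For the upper bound, note that $H$ is the Schur complement of a positive definite block, so $H\preceq\nabla^2_{xx}f$. Withdrawing a camera to infinity along its optical axis sends all its reprojections to zero. An optimal camera therefore has cost at most $B^2$, so $\|\pi-u_{ij}\|\le B$ and $\|\pi\|\le2B$ for each observation. For $w\in\mathbb R^3$,

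$$\|D\pi(Y)w\|\le\frac{(1+2B)\|w\|}{d},\qquad D^2\pi(Y)[w,w]=-\frac{2w_3}{Y_3}D\pi(Y)w .$$

The Hessian of one observation is thus at most $[2(1+2B)^2+4B(1+2B)]/d^2\le4(1+2B)^2/d^2$. Each copy occurs in at most $\kappa$ observations, which gives (16). ∎

The restriction of the quadratic form $H$ to $L$ is the Schur complement of the camera block in $\nabla^2F$. At a strict saddle it therefore has a negative direction. At a nondegenerate minimizer it is positive semidefinite, and its kernel is the tangent space to the similarity orbit $\mathcal O$ of $x^*$.

A similarity fixing $x^*$ also fixes the unique optimal cameras $P^*$, so it is the identity. Hence the points are not collinear, and $\mathcal O$ is an embedded seven-dimensional submanifold of $L$.

### D. Proof of Theorem 4.2(a) and (b)

Let $(P^*,x^*)$ be an admissible limit point that is not a strict saddle. By Theorem 2.1 it is a nondegenerate minimizer.

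The map $x\mapsto A^\perp x+\gamma A\nabla g(x)$ vanishes on $\mathcal O$, and the kernel of its derivative at $x^*$ is exactly the tangent space of $\mathcal O$. Hence, after shrinking $\mathcal N$, (5) gives

$$\operatorname{dist}(x_t,\mathcal O)\le C\|\Delta_t\|\qquad\text{whenever }x_t\in\mathcal N. \tag{17}$$

Similarities preserve optimal cameras and nondegeneracy. So the map $P(\cdot)$ and a bound of the form (17) exist near every point of $\mathcal O$.

**Part (a).** Let $\Lambda$ be the set of limit points of $x_t$. By (11) and (12) it is compact and connected. By (17), $\Lambda\cap\mathcal O$ is open in $\Lambda$. We show that it is also closed.

Translation invariance and (4) show that the three-dimensional components of $v_t$ sum to zero. So $x_t$, $z_t$ and $z_t+\Delta_t$ have the same centroid, taken over all copies. This centroid converges because $\sum\sigma_t<\infty$. Take its limit as the origin. Then $\|z_t\|$ still converges, and (9) still holds.

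Any point of $\Lambda\cap\mathcal O$ now has the form $sSx^*$ with $s>0$ and $S\in SO(3)$, and the gradient there is $Sv^*/s$. By (9),

$$s^2\|x^*\|^2+\gamma^2\|v^*\|^2/s^2=\lim_t\|z_t\|^2 .$$

Since $x^*\ne0$, at most two positive values of $s$ satisfy this equation. Thus $\Lambda\cap\mathcal O$ is the intersection of $\Lambda$ with at most two disjoint compact rotation orbits, and it is closed.

By connectedness, $\Lambda\subseteq SO(3)\,x^*$. So suitable rotations of $x_t$ converge to $x^*$. By Lemma C.2, the correspondingly rotated cameras converge to $P^*$. ∎

**Part (b).** We show that the drift along $\mathcal O$ is summable.

By (16), $-I\preceq\gamma H\prec I$. So $I-\gamma^2H^2$ is positive semidefinite, and its kernel consists of the vectors $a$ with $\gamma Ha=-a$. Tangent vectors to $\mathcal O$ satisfy $\langle a,Ha\rangle=0$. Hence $I-\gamma^2H^2$ is positive definite on the tangent space.

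Let $o(\theta)$ be a local parametrization of $\mathcal O$ with $o(0)=x^*$. For $(z,\gamma')$ near $(z^*,\gamma)$, consider the equation

$$Do(\theta)^T\big(I-\gamma'\nabla^2g(o(\theta))\big)\big(z-o(\theta)-\gamma'\nabla g(o(\theta))\big)=0. \tag{18}$$

Its derivative in $\theta$ at the base point is $-Do^T(I-\gamma^2H^2)Do$, which is invertible. So (18) defines a smooth function $\theta(z,\gamma')$. Put $\theta_t=\theta(z_t,\gamma_t)$.

Shrink $\mathcal N$ again, and let $t$ be large with $x_t\in\mathcal N$. Let $o_t$ be the point of $\mathcal O$ nearest to $x_t$. Write

$$e_t=x_t-o_t,\qquad H_t=\nabla^2g(o_t),\qquad \bar z_t=o_t+\gamma_t\nabla g(o_t).$$

By (17), $e_t$ and $z_t-\bar z_t$ are $O(\|\Delta_t\|)$. Since $o(\theta(\bar z_t,\gamma_t))=o_t$, we obtain

$$x_t-o(\theta_t)=O(\|\Delta_t\|). \tag{19}$$

Expanding (5) at $o_t$ gives $\Delta_t=-(A^\perp+\gamma_tAH_t)e_t+O(\|\Delta_t\|^2)$. A tangent vector $a$ to $\mathcal O$ at $o_t$ satisfies $Aa=a$ and $AH_ta=0$, because $A\nabla g$ vanishes on $\mathcal O$. Therefore

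$$\big\langle(I-\gamma_tH_t)a,\ (A^\perp+\gamma_tAH_t)e_t\big\rangle=\gamma_t\langle a,H_te_t\rangle-\gamma_t\langle H_ta,e_t\rangle=0 .$$

Differentiating (18) now shows that $\partial_z\theta(\bar z_t,\gamma_t)\Delta_t=O(\|\Delta_t\|^2)$. Hence

$$\|\theta_{t+1}-\theta_t\|\le C\big(\|\Delta_t\|^2+\sigma_t+|\gamma_{t+1}-\gamma_t|\big).$$

Together with (19), this shows that if $t$ is large and $x_t,\dots,x_{t'}\in\mathcal N$, then

$$\|x_{t'}-x_t\|\le C\Big(\|\Delta_t\|+\|\Delta_{t'}\|+\sum_{s\ge t}\big(\|\Delta_s\|^2+\sigma_s+|\gamma_{s+1}-\gamma_s|\big)\Big).$$

The right side tends to zero as $t\to\infty$, uniformly in $t'\ge t$. Take $t$ along a subsequence on which $x_t\to x^*$. By this bound and (12), the run eventually never leaves $\mathcal N$, and $x_t\to x^*$. Then $P^t=P(x_t)\to P^*$. ∎

### E. Proof of Theorem 4.2(c) and Corollary 4.3

Let $(P^*,x^*)$ be a fixed point that is a strict saddle and satisfies one of the two conditions in (c). We find an open ball about $x^*$ that the run almost surely visits only finitely often. The set of all such $x^*$ is deterministic and is covered by countably many of these balls, so this proves (c).

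**Step 1: an unstable direction.** Put

$$M_1=I+\gamma H,\qquad M_0=A+\gamma A^\perp H,\qquad K(s)=\gamma H+sA+s^{-1}A^\perp .$$

Multiplying out gives, for $s\ne0$,

$$M_1-(1-s)M_0=(A+sA^\perp)K(s).$$

If $\rho>\rho_{\min}(d)$, then $K(-1)=\gamma H-I$ is invertible by (16). If the Hessian of the limiting subproblem is nonsingular, then $K(1)=\gamma H+I$ is invertible. In either case the polynomial $\det(M_1-\lambda M_0)$ is not identically zero.

Since $H$ has a negative direction in $L$, the symmetric matrix $K(s)$ has a negative eigenvalue for small $s>0$. By (16), $K(1)\succeq0$. So $K(s)$ is singular for some $s\in(0,1]$, and the polynomial has a root $\lambda_0\in[0,1)$.

Choose $\nu>1$ so that $\lambda_0<1/\nu$ and no root has modulus $1/\nu$. We use the Weierstrass form of a regular pencil [8, Ch. XII], grouping the roots inside and outside this circle. It gives real invertible matrices $V,W$ with

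$$VM_1W=\operatorname{diag}(I,N_2),\qquad VM_0W=\operatorname{diag}(N_1,I),$$

where $N_1$ has spectral radius below $\nu$ and $N_2$ has spectral radius below $1/\nu$. The second block is nonempty because of $\lambda_0$.

Choose norms on the two blocks with $\|N_1\|<\nu$ and $\|N_2\|<1/\nu$. For a vector $\delta$ with $W^{-1}\delta=(\alpha,\beta)$, write $|\delta|=\max(\|\alpha\|,\|\beta\|)$. Fix a unit vector $e$ such that $Ve$ lies in the second block.

**Step 2: long stays are unlikely.** While the run is in $\mathcal N$, equations (4) to (6) give

$$x_{s+1}+\gamma_{s+1}\nabla g(x_{s+1})=Ax_s+\gamma_sA^\perp\nabla g(x_s)+\sigma_s(x_s)\zeta_s, \tag{20}$$

where $\sigma_s(x)=\frac{\eta}{r_0}\|A^\perp x+\gamma_sA\nabla g(x)\|^2+\epsilon_s$. The derivative of $\sigma_s$ is $O(\|x-x^*\|)$, uniformly in $s$.

Fix $\zeta_{t+1},\dots,\zeta_{t+k}$. Consider two sequences $x_{t+1},\dots,x_{t+1+k}$ in $\mathcal N$ that satisfy (20), and whose values of $z_{t+1}=x_{t+1}+\gamma_{t+1}\nabla g(x_{t+1})$ differ by $\omega e$. Let $\delta_i$, with components $(\alpha_i,\beta_i)$, be their difference at time $t+1+i$.

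Given $\varepsilon>0$, take $\mathcal N$ small enough and $t$ beyond a deterministic time. The mean value inequality then gives $\|\alpha_0\|\le\varepsilon|\delta_0|$ and, for $0\le i<k$,

$$\|\alpha_{i+1}\|\le\|N_1\|\,\|\alpha_i\|+\varepsilon(|\delta_i|+|\delta_{i+1}|),$$

$$\|\beta_i\|\le\|N_2\|\,\|\beta_{i+1}\|+\varepsilon(|\delta_i|+|\delta_{i+1}|).$$

Fix $\varepsilon$ so small that $\|N_1\|/\nu+2\varepsilon<1$ and $\nu\|N_2\|+\varepsilon(1+\nu)<1$. Let $\mu=\max_i\nu^{-i}|\delta_i|$. If $\mu>0$, the inequalities above show that the maximum is attained by no $\alpha_i$, and by no $\beta_i$ with $i<k$. So $\mu=\nu^{-k}\|\beta_k\|\le C\nu^{-k}$, and

$$|\omega|\le C|\delta_0|\le C\nu^{-k}.$$

Thus the values of $z_{t+1}$ from which such a stay is possible meet each line parallel to $e$ in a set of diameter at most $C\nu^{-k}$. Let $\mathcal F_t$ be the history before $\zeta_t$ is drawn. Given $\mathcal F_t$, the point $z_{t+1}$ is uniform in a ball of radius $\sigma_t$ and is independent of the later $\zeta_s$. Fubini's theorem gives

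$$\Pr\big(x_{t+1},\dots,x_{t+1+k}\in\mathcal N\ \big|\ \mathcal F_t\big)\le C\nu^{-k}/\sigma_t. \tag{21}$$

Since $\sigma_t>0$, letting $k\to\infty$ shows that almost surely the run does not remain in $\mathcal N$ forever.

**Step 3: only finitely many visits.** When $\Delta_t\ne0$, put $k_t=\lceil\|\Delta_t\|^{-1/2}\rceil$. Let $\mathcal E_t$ be the event that $\Delta_t\ne0$ and $x_{t+1},\dots,x_{t+1+k_t}\in\mathcal N$. Since $\nu^{-k}\le Ck^{-8}$, (21) and (6) give

$$\Pr(\mathcal E_t\mid\mathcal F_t)\le C\|\Delta_t\|^2 .$$

By (11), $\sum_t\Pr(\mathcal E_t)<\infty$. So almost surely only finitely many $\mathcal E_t$ occur.

Let $\mathcal N'$ be the ball about $x^*$ of half the radius of $\mathcal N$. Suppose that $x_{t_1}\in\mathcal N'$ for arbitrarily large $t_1$. Let $t_2$ be the first later time outside $\mathcal N$, which is finite by Step 2.

For large $t_1$, the event $\mathcal E_t$ fails for all $t_1\le t\le t_2-3$. So either $\Delta_t=0$ or $t+1+k_t\ge t_2$. In both cases $\|\Delta_t\|\le(t_2-t-2)^{-2}$. With $\bar\delta=\sup_{t\ge t_1}\|\Delta_t\|$, we obtain

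$$\sum_{t=t_1}^{t_2}\|\Delta_t\|\le3\bar\delta+\sum_{i\ge1}\min(\bar\delta,i^{-2}).$$

The right side tends to zero as $t_1\to\infty$. By (11) and (12), so does $\|x_{t_2}-x_{t_1}\|$. But this distance is at least half the radius of $\mathcal N$, a contradiction. So $\mathcal N'$ is visited only finitely often, which proves (c). ∎

**Proof of Corollary 4.3.** Suppose that $\max_i\|b_i^t\|$ does not tend to infinity. Then the cameras are bounded along a subsequence, and the points are bounded by (11). So there is a limit point whose smallest depth $d$ is at least $d_{\min}$. It is admissible, and $\rho>\rho_{\min}(d_{\min})\ge\rho_{\min}(d)$. By Theorem 4.2(c) it is almost surely not a strict saddle. By (a) and (b) it is then a nondegenerate minimizer, and the whole run converges to it. ∎
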